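# Randomisation Speeds Up Smooth Convex Optimisation in a Non-Euclidean Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual way to minimise a smooth convex function in a general norm is to choose a Bregman divergence and run Nesterov's method. We show that this method, and every other deterministic method, can be polynomially suboptimal. For each sufficiently small $\epsilon$ we construct a polytope $\mathcal Y\subset[0,1]^d$ with $\log d=O(\epsilon^{-2})$. We consider convex functions on $\mathbb R^d$ that are $1$-smooth in the $\ell_\infty$ norm and have a minimiser in $\mathcal Y$, with exact values and gradients available at any point. Every deterministic algorithm needs $\Omega(\epsilon^{-1}/\log(1/\epsilon))$ queries to reach error $\epsilon$. A randomised algorithm reaches it with probability at least $2/3$ using $O(\epsilon^{-53/54})$ queries. Only oracle calls are counted. The algorithm runs accelerated methods on several randomly shifted copies of the objective and limits the information that passes between them.

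## 1 Motivation

Routray and Deshpande [17] extend the conceptual minimax algorithm of [20] to arbitrary norms. Their analysis rests on one subproblem: optimising a smooth function over a compact convex set $\mathcal Y$ in a normed space. Nesterov's method solves it with error $O(L\Omega/k^2)$, where $\Omega$ is the Bregman radius of $\mathcal Y$ for a $1$-strongly convex reference function.

For some sets, every reference function has a large radius. The usual fallback is the $O(1/k)$ rate of the Frank–Wolfe method, and a resisting oracle can often show that no deterministic method does appreciably better. Such a result is commonly read as saying that the geometry forbids acceleration.

We ask whether this reading is correct. Can a randomised method be polynomially faster than all deterministic methods when the objective is smooth and convex and the oracle is exact? We show that it can.

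## 2 Prior work

In the classical geometries, randomisation does not change the rate. For Lipschitz objectives on $\ell_p$ balls this goes back to Nemirovski and Yudin [15], and Braun, Guzmán and Pokutta [2] removed the remaining logarithmic gap. Guzmán and Nemirovski [8] proved deterministic lower bounds for smooth objectives, including the near-optimality of $1/k$ on the cube. Randomised lower bounds appear in [3, 21]. Recently, Loginov et al. [13] showed that the deterministic and randomised exponents also agree for Euclidean smoothness on the $\ell_1$ ball.

The closest positive result we know is due to Grimmer, Shu and Wang [7]. Their random stepsizes for gradient descent are polynomially better than every fixed stepsize schedule. That comparison is within a restricted family of methods. Krieg [12] obtains gains from randomisation in a different problem, global optimisation from function values. We know of no earlier polynomial separation from all deterministic first-order methods for smooth convex minimisation.

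We borrow several tools:

- Random perturbation is central to randomised smoothing [5] and smoothed analysis [19]. Our counting of witnesses is in the style of [14].
- The outer loop is a contracting-point method [4]. The inner loop uses the fixed-share update [9].
- We use random rounding for reproducibility [10], description length to control adaptivity [6], and heavy paths [18].
- The lower bound follows the locally smoothed maximum construction of [8].

## 3 Contributions

1. We give a randomised algorithm for a family of polytopes defined by trees (Theorem 2). It applies when the depth is at most $1/\epsilon$, the objective is convex and $1$-smooth in $\ell_\infty$, and $\|\nabla f(0)\|_1\le1$. It uses $O(\epsilon^{-53/54})$ queries.
2. We show that on one such polytope the Frank–Wolfe method is optimal among deterministic methods, up to a logarithm (Theorem 3).
3. We deduce a polynomial separation (Theorem 1), and transfer it to the dual problem of [17] with exact inner minimisation (Corollary 1).

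| Methods | Lower bound | Upper bound |
|---|---|---|
| Deterministic | $\Omega(\epsilon^{-1}/\log(1/\epsilon))$ | $O(\epsilon^{-1})$ [11] |
| Randomised | not studied here | $O(\epsilon^{-53/54})$ |

Table 1: Oracle complexity on the polytope of Theorem 1.

## 4 Problem Formulation

Let $\mathcal Y\subset[0,1]^d$ be a known polytope containing $0$. We minimise $f$ over $\mathcal Y$ under these assumptions.

**(A1)** $f:\mathbb R^d\to\mathbb R$ is convex and differentiable.

**(A2)** $f$ is $L$-smooth: $\|\nabla f(x)-\nabla f(x')\|_1\le L\|x-x'\|_\infty$ for all $x,x'$.

**(A3)** Some global minimiser of $f$ lies in $\mathcal Y$.

The algorithm needs only a weaker form of (A3), which also allows active constraints.

**(A3′)** $\|\nabla f(0)\|_1\le L$.

A query at $x\in\mathbb R^d$ returns $f(x)$ and $\nabla f(x)$. All other computation is free. The *error* of an output $\hat y$ is $f(\hat y)-f(y^*)$, where $y^*$ minimises $f$ over $\mathcal Y$.

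**Theorem 1.** *There are absolute constants $c,C,\epsilon_0>0$ with the following property. For each $\epsilon\in(0,\epsilon_0)$ there is a polytope $\mathcal Y\subset[0,1]^d$, with $\log d\le C\epsilon^{-2}$, such that on the class (A1)–(A3) with $L=1$:*

1. *every deterministic algorithm that guarantees error at most $\epsilon$ needs at least $c\,\epsilon^{-1}/\log(1/\epsilon)$ queries in the worst case;*
2. *a randomised algorithm makes at most $C\epsilon^{-53/54}$ queries and, for every $f$ in the class, returns a point of $\mathcal Y$ with error at most $\epsilon$ with probability at least $2/3$.*

Part 1 covers Nesterov's method with any Bregman divergence.

## 5 Preliminaries

### 5.1 Tree polytopes

Take a finite rooted tree of depth at most $n$, with one coordinate for each non-root node. We write $g(u)$ for the coordinate of $g$ at node $u$, and set it to zero at the root.

**Definition 1.** Let $[v]$ be the set of non-root nodes on the path from the root to $v$, and let $p_v$ be its indicator vector. The *tree polytope* is $\mathcal Y=\operatorname{conv}\{p_v\}$, where $v$ ranges over all nodes.

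This polytope contains $0$ and has $\ell_\infty$ diameter at most $1$. Its points have $\ell_1$ norm at most $n$.

A *subtree* will always contain the root and be closed under taking ancestors. In a subtree $T$, link each internal node to a child with the most descendants, breaking ties by a fixed order. The links partition $T$ into *chains*. Leaving a chain on the way down at least halves the number of descendants. Hence each $[v]$ meets at most $1+\log_2|T|$ chains.

### 5.2 Shifting a smooth function

Under (A1)–(A2), the following holds for all $x,x'$ [16, Theorem 2.1.5]:

$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac1{2L}\|\nabla f(x')-\nabla f(x)\|_1^2. \tag{1}$$

Adding the same inequality with $x,x'$ exchanged gives

$$\tfrac1L\|\nabla f(x)-\nabla f(x')\|_1^2\le\langle\nabla f(x)-\nabla f(x'),x-x'\rangle. \tag{2}$$

**Lemma 1.** *If $\|\xi\|_\infty\le L^{-1/2}$, $y\in\mathcal Y$ and $f(y+\xi)\le f(y^*+\xi)+3$, then $f(y)-f(y^*)\le9$.*

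*Proof.* Put $E=f(y)-f(y^*)$. Then

$$E\overset{(a)}\le\langle\nabla f(y^*)-\nabla f(y),\xi\rangle+\tfrac72\overset{(b)}\le\sqrt{2E}+\tfrac72\le\tfrac E2+\tfrac92 .$$

Here (a) uses convexity at $y$ and smoothness at $y^*$. Step (b) uses (1) and $\langle\nabla f(y^*),y-y^*\rangle\ge0$. □

### 5.3 Acceleration with an arbitrary mirror sequence

Given points $z_0,\dots,z_s$, put $x_0=z_0$, $\tau_t=2/(t+1)$ and

$$w_t=(1-\tau_t)x_{t-1}+\tau_tz_{t-1},\qquad x_t=(1-\tau_t)x_{t-1}+\tau_tz_t. \tag{3}$$

The next lemma is the standard estimate behind Nesterov's method.

**Lemma 2.** *If $\phi$ is convex and $\beta$-smooth and $g_t=\nabla\phi(w_t)$, then for every $y$,*

$$\tfrac{s(s+1)}2\big(\phi(x_s)-\phi(y)\big)\le\sum_{t=1}^s t\langle g_t,z_t-y\rangle+\beta\sum_{t=1}^s\|z_t-z_{t-1}\|_\infty^2 .$$

*Proof.* We have $x_t-w_t=\tau_t(z_t-z_{t-1})$. Smoothness and then convexity at $w_t$ give

$$\phi(x_t)-\phi(y)\le(1-\tau_t)\big(\phi(x_{t-1})-\phi(y)\big)+\tau_t\langle g_t,z_t-y\rangle+\tfrac\beta2\tau_t^2\|z_t-z_{t-1}\|_\infty^2 .$$

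Multiply by $t(t+1)/2$ and sum. □

### 5.4 Entropic updates on a growing set

Let $S_1\subseteq\dots\subseteq S_s$ be finite sets, with $s\ge2$. Let $\pi_0$ be a distribution on $S_1$. Given losses $\ell_t:S_t\to\mathbb R$, define distributions

$$\pi_t'=(1-\tfrac1s)\pi_{t-1}+\tfrac1s\,\mathrm{Unif}(S_t),\qquad \pi_t(u)\propto\pi_t'(u)e^{-\ell_t(u)}. \tag{4}$$

**Lemma 3.** *Suppose $\Lambda\ge\max\{1,\ln(s|S_s|)\}$. If a sequence $u_t\in S_t$ changes at most $R$ times, then*

$$\sum_{t=1}^s\big(\langle\ell_t,\pi_t\rangle-\ell_t(u_t)\big)\le(R+2)\Lambda-\tfrac12\sum_{t=1}^s\|\pi_t-\pi_t'\|_1^2 .$$

*Proof.* The $t$-th term on the left equals $\ln(\pi_t(u_t)/\pi_t'(u_t))-\mathrm{KL}(\pi_t\|\pi_t')$. Pinsker's inequality gives the negative sum. The logarithms add up to at most

$$-\ln\pi_1'(u_1)+\sum_{t=2}^s\ln\frac{\pi_{t-1}(u_{t-1})}{\pi_t'(u_t)} .$$

The first term, and each term with $u_t\ne u_{t-1}$, is at most $\Lambda$. The other terms total at most $(s-1)\ln\frac s{s-1}\le1$. □

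### 5.5 Motivating the algorithm

This subsection is informal and is not used in the proofs.

By Lemmas 2 and 3, acceleration works if the path to the solution is discovered in a small number of long pieces. A deterministic method can be forced to discover it one node at a time. A random shift $\xi$ should prevent this, because it scrambles the order in which nodes appear in $\nabla f(\cdot+\xi)$. We keep the shift fixed during the run, since resampling it would add too much gradient variance.

A fixed shift creates a dependence problem. Gradients can steer the iterates to positions that encode $\xi$, and there the function can cancel its effect. Rounding the gradients hides $\xi(u)$ as long as the gradient at $u$ is extremely small. However, there is an intermediate range in which an entry is rounded to zero but can still leak $\xi(u)$ through other coordinates. Finer rounding only moves this range.

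We therefore run several *workers* with independent shifts. A *coordinator* records the small entries and occasionally reveals a node that at least two workers have encountered. For any one worker, such a node has a short description in terms of the other workers' records. This bounds the information that revealed nodes can carry about its shift.

## 6 Proposed algorithm

### 6.1 Accelerated descent on shifted copies

We scale $f$ so that the target error is $9$ and $L$ is large. Set

$$m=\lceil L^{1/53}\rceil,\quad \Lambda=\lceil100\ln L\rceil,\quad M=4m,\quad \beta=m^9,\quad \gamma=\beta/L,$$

$$K=\lceil\Lambda/\gamma\rceil,\quad s=\Lambda^2m^7,\quad r=L^{-1/2},\quad \delta=L^{-3},\quad \mu=L^{-9},\quad \nu=L^{-20}.$$

There are $M$ workers, each running $K$ phases of $s$ gradient steps.

Workers see only rounded answers. Each worker query has its own independent offset $\theta$, uniform on $[0,\frac12]$. The value and every gradient coordinate are rounded by

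$$\hat a=\operatorname{sign}(a)\,\delta\,\big\lfloor|a|/\delta+\theta\big\rfloor .$$

Thus $|\hat a-a|<\delta$, and $\hat a=0$ whenever $|a|<\delta/2$.

**Algorithm 1: one phase of worker $i$**

The worker keeps an anchor $y\in\mathcal Y$ and a subtree $S$ from phase to phase. Initially $y=0$ and $S$ is the root.

1. Set $x_0=z_0=q_0=0$. Let $\pi_0$ be the point mass at the root.
2. For $t=1,\dots,s$:
   - Compute $w_t$ by (3). Query at $(1-\gamma)y+\gamma w_t+\xi^i$. Call the gradient $g_t$ and its rounding $\hat g_t$.
   - Add to $S$ the support of $\hat g_t$, any hints received at this step, and all their ancestors. Call the result $S_t$.
   - Compute $\pi_t$ by (4), with $\ell_t(u)=t\langle\hat g_t,p_u\rangle/(8\beta)$.
   - Let $q_t$ be a vertex of $\mathcal Y$ minimising $\langle\hat g_t,\cdot\rangle$, with ties broken by a fixed order.
   - Set $z_t=(1-\frac1m)\sum_u\pi_t(u)p_u+\frac1mq_t$. Compute $x_t$ by (3).
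3. Put $y'=(1-\gamma)y+\gamma x_s$. Query at $y+\xi^i$ and $y'+\xi^i$. Replace $y$ by $y'$ if the second rounded value is no larger than the first.

**Algorithm 2: the coordinator**

1. Draw $\xi^1,\dots,\xi^M$ independently and uniformly from $[-r,r]^d$.
2. For $k=1,\dots,K$:
   - Let $U_k^i$ be the smallest subtree containing every node at which some gradient queried by worker $i$ before phase $k$ exceeded $\nu$ in absolute value. This uses the unrounded gradients of all its queries, including those in step 3 of Algorithm 1.
   - Let $T_k$ be the subtree of nodes that lie in at least two of the $U_k^i$. Partition it into chains.
   - Run one phase of each worker. For each worker and each chain $C$, maintain the counter $\sum_{j=2}^t\sum_{u\in C}|g_j(u)-g_{j-1}(u)|$. At the first step $t$ at which it reaches $m^5$, send that worker the deepest node of $C$ as a *hint*.
3. Query $f$ at the $M$ final anchors, without shifts or rounding. Return the best one.

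A worker's unshifted query points are determined by its rounded answers and its hints. Workers affect one another only through hints.

**Theorem 2.** *There is an absolute constant $L_0$ with the following property. Let $L\ge L_0$, let $\mathcal Y$ be a tree polytope of depth $n\le L$, and assume (A1), (A2) and (A3′). Algorithm 2 makes $O(L^{52/53}\log^3L)$ queries, all within $\ell_\infty$ distance $L^{-1/2}$ of $\mathcal Y$. With probability at least $2/3$ it returns a point of $\mathcal Y$ with error at most $9$.*

### 6.2 Convergence Analysis

Throughout, $L$ exceeds a sufficiently large absolute constant. The number of queries is

$$MK(s+2)+M=O(L\Lambda^3/m),$$

which is the claimed bound and is at most $L$. All unshifted queries lie in $\mathcal Y$.

Every queried gradient has $\ell_1$ norm at most $3L$, so it has at most $3L/\nu$ entries exceeding $\nu$. Over the whole run, these entries and their ancestors number at most $L^{24}$. This set contains every $S_t$, $U_k^i$ and $T_k$. Consequently Lemma 3 applies with our $\Lambda$, and each $[v]$ meets at most $\Lambda$ chains of $T_k$.

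#### Jumps along a path

Fix a worker $i$, a phase $k$ and a node $v$. Put $t_0=1$. Let $t_{j+1}$ be the first $t\in(t_j,s]$, if there is one, with

$$\sum_{u\in[v]\setminus S_{t_j}}|g_t(u)|>1 .$$

Call $(a,b)=(t_j,t_{j+1})$ a *jump*, and call $B=[v]\cap(S_b\setminus S_a)$ its *segment*.

If $u\notin S_t$, then $|g(u)|<\delta$ at step $t$ and at every earlier gradient step of this worker. Therefore

$$\sum_{u\in B}|g_b(u)|\ge1-n\delta,\qquad\sum_{u\in B}|g_a(u)|\le n\delta. \tag{5}$$

The worker's subtree only grows. Over its entire run, the segments along $[v]$ are therefore nonempty, disjoint and successively deeper.

A jump is *fresh* if $B\cap U_k^i=\emptyset$. Let $R_k^i(v)$ be the number of jumps and $X_k^i(v)$ the number of fresh jumps.

Worker $i$ *leads* on $v$ in phase $k$ if $[v]\cap U_k^i\not\subseteq T_k$. At most one worker leads on a given $v$ in a given phase. Indeed, the sets $[v]\cap U_k^i$ are nested, and the smaller of any two lies in $T_k$.

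**Lemma 4.** *If worker $i$ does not lead on $v$ in phase $k$, then $R_k^i(v)\le X_k^i(v)+4\Lambda m^5$.*

*Proof.* Every jump whose segment avoids $T_k$ is fresh. At most one segment meets both $T_k$ and its complement. It remains to count the jumps with $B\subseteq T_k$.

Among these, discard for each chain the last jump whose segment meets that chain. This discards at most $\Lambda$ jumps.

Let $(a,b)$ be a remaining jump and let $C$ be a chain meeting its segment. A later segment contains a node of $C$ outside $S_b$. So $C$ has not produced a hint by step $b$, and its counter at that step is below $m^5$.

The time intervals $(a,b]$ are disjoint. For each chain $C$, the quantities $\sum_{u\in B\cap C}|g_b(u)-g_a(u)|$ therefore total at most $m^5$ over the remaining jumps. By (5), each such jump contributes at least $1/2$ when we sum over chains. Hence at most $2\Lambda m^5$ jumps remain, and $1+\Lambda+2\Lambda m^5\le4\Lambda m^5$. □

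#### Fresh jumps are rare

Call an answer *stable* if changing the value or any gradient coordinate by at most $\mu$ leaves its rounding unchanged. Let $\mathcal E$ be the event that all answers to workers are stable.

**Lemma 5.** $\Pr(\mathcal E)\ge1-52/L$.

*Proof.* A number of magnitude at most $\delta/4$ always has stable rounding. An answer contains at most $12L/\delta+1\le13L^4$ other numbers. Its offset is independent of it, so each of these is unstable with probability at most $4\mu/\delta=4L^{-6}$. Take a union bound over at most $L$ answers. □

A worker's *schedule* is the list of all its hints and their delivery times. Put

$$J=\Lambda^2m^5K .$$

Then $J\ge K$ and $n/J\le L\gamma/m^5=m^4$.

**Lemma 6.** *Fix all rounding offsets and all shifts except $\xi^i$. As $\xi^i$ varies, worker $i$ has at most $2^J$ possible schedules.*

*Proof.* Within a phase, (3) gives

$$\|g_{t+1}-g_t\|_1\le\beta\|w_{t+1}-w_t\|_\infty\le\beta(\tau_t+\tau_{t+1})\le\frac{4\beta}{t+1}.$$

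A worker's counters in one phase therefore total at most $4\beta\ln s$. The number of hints to all workers in all phases is at most

$$MK\cdot4\beta\ln s/m^5=16m^5K\ln s\le\Lambda m^5K .$$

Every hint in phase $k$ lies in $T_k$, and hence in $\bigcup_{i'\ne i}U_k^{i'}$. Encode it by the gradient step and worker that receive it, together with its index in this union under a fixed ordering of the nodes. There are at most $L\cdot L^{24}$ choices per hint.

These codes can be decoded without knowing $\xi^i$. The hints before phase $k$ determine the runs of all workers $i'\ne i$ before phase $k$. Those runs determine the union, and the indices then determine the hints of phase $k$.

The number of schedules is thus at most $(L^{25}+1)^{\Lambda m^5K}\le2^J$. □

The next lemma is the main step.

**Lemma 7.** *For every worker $i$ and every fixed node $v$,*

$$\Pr\Big(\mathcal E\ \text{ and }\ \sum_{k=1}^KX_k^i(v)>2J\Big)\le2^{-J}.$$

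*Proof.* We may assume $J\le n$, since there are at most $n$ jumps. Condition on all offsets and all other shifts. For a prescribed schedule, worker $i$'s run is a deterministic function of $\xi=\xi^i$.

*Step 1: extracting a witness.* At most $n/m^4\le J$ segments have more than $m^4$ nodes. On the event in question, we can therefore select $J$ fresh jumps whose segments have at most $m^4$ nodes.

By (5), the $j$-th selected segment contains a node $v_j$ with $|g_b(v_j)|\ge1/(2m^4)$, where $b$ ends that jump. Let $\zeta_j$ be the sign of this entry and $k_j$ the phase. The nodes $v_1,\dots,v_J$ are successively deeper, and $k_1\le\dots\le k_J$. For each $j$:

- **(W1)** At every query before phase $k_j$, $|g(v_l)|\le\nu$ for all $l\ge j$.
- **(W2)** At some gradient step of phase $k_j$, $|g(v_l)|\le\delta$ for all $l\ge j$.
- **(W3)** At some gradient step of phase $k_j$, $\zeta_jg(v_j)\ge1/(2m^4)$ and $|g(v_l)|\le\delta$ for all $l>j$.

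Property (W1) holds because $v_j$, and hence each of its descendants, lies outside $U_{k_j}^i$. Properties (W2) and (W3) hold at the start and end of the jump.

Call $(v_j,k_j,\zeta_j)_{j\le J}$ a *witness*. By Lemma 6, the number of pairs consisting of a possible schedule and a witness is at most

$$2^J\cdot\binom nJ\cdot2^{J+K}\cdot2^J\le(16e\,m^4)^J. \tag{6}$$

Fix one such pair. Also fix all coordinates of $\xi$ outside $\{v_1,\dots,v_J\}$. Let $A\subseteq[-r,r]^J$ be the set of values of the remaining coordinates for which the run with this prescribed schedule has only stable answers and satisfies (W1)–(W3) for every $j$. We bound the volume of $A$.

*Step 2: two runs reach the same anchor.* Let $\xi,\xi'\in A$ agree at $v_1,\dots,v_{j-1}$. We claim that their runs have the same unshifted queries and rounded answers before phase $k_j$.

Suppose this holds up to some query, whose common unshifted point is $x$. Put $g=\nabla f(x+\xi)$ and $g'=\nabla f(x+\xi')$. The shifts differ only at the nodes $v_l$ with $l\ge j$, where both gradients satisfy (W1). By (2) and convexity,

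$$\|g-g'\|_1^2\le4Lrn\nu\le\mu^2,\qquad|f(x+\xi)-f(x+\xi')|\le2rn\nu\le\mu .$$

Stability makes the rounded answers equal. The hints are prescribed, so the induction continues. In particular, both runs enter phase $k_j$ with the same anchor.

*Step 3: the next coordinate lies in a short interval.* Take a gradient $g=\nabla f(x+\xi)$ satisfying (W3) in the first run. Take a gradient $g'=\nabla f(x'+\xi')$ satisfying (W2) in the second. The anchors agree, so $\|x-x'\|_\infty\le\gamma$. With $\Delta=g-g'$,

$$\Delta(v_j)\big(\xi'(v_j)-\xi(v_j)\big)\overset{(a)}\le\gamma\|\Delta\|_1-\tfrac1L\|\Delta\|_1^2+4rn\delta\overset{(b)}\le\tfrac12L\gamma^2 .$$

Step (a) is (2), with $|\Delta(v_l)|\le2\delta$ for $l>j$. Step (b) maximises the quadratic in $\|\Delta\|_1$ and uses $4rn\delta\le L\gamma^2/4$.

We also have $\zeta_j\Delta(v_j)\ge1/(4m^4)$. Hence $\zeta_j(\xi'(v_j)-\xi(v_j))\le2m^4L\gamma^2$. Exchanging the two runs gives

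$$|\xi(v_j)-\xi'(v_j)|\le\eta:=2m^{22}/L .$$

*Step 4: the union bound.* The first coordinate of $A$ lies in an interval of length $\eta$. Once it is fixed, the same is true of the second coordinate, and so on. Fubini's theorem gives $\operatorname{vol}(A)\le\eta^J$.

Each pair counted in (6) thus has probability at most $(\eta/2r)^J=(m^{22}L^{-1/2})^J$. The total is at most

$$\big(16e\,m^{26}L^{-1/2}\big)^J\le2^{-J},$$

because $26/53<1/2$. □

#### Progress in a phase

Fix a representation $y^*=\sum_v\lambda_vp_v$ as a convex combination, independently of the algorithm's randomness. Call the pair $(i,k)$ *good* if:

- **(G1)** the nodes on which worker $i$ leads in phase $k$ have total $\lambda$-weight at most $1/m$;
- **(G2)** $\sum_v\lambda_vX_k^i(v)\le120\Lambda^2m^5$.

Write $f_i=f(\cdot+\xi^i)$.

**Lemma 8.** *If $(i,k)$ is good, the anchor $y$ and the candidate $y'$ of that phase satisfy*

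$$f_i(y')\le(1-\gamma)f_i(y)+\gamma f_i(y^*)+2\gamma .$$

*Proof.* The function $\phi(z)=\gamma^{-1}f_i((1-\gamma)y+\gamma z)$ is convex and $\beta$-smooth, and $\nabla\phi(w_t)=g_t$. By convexity of $f_i$, it suffices to prove $\phi(x_s)\le\phi(y^*)+2$.

By (G1), we can write $\lambda=\lambda'+\lambda''$ with both parts nonnegative, where $\lambda''$ has mass $1/m$ and $\lambda'$ vanishes wherever $i$ leads.

For each $v$, let $u_t(v)$ be the deepest ancestor of $v$, possibly $v$ itself, in $S_{t_j}$. Here $t_j$ is the latest of the times $t_0,t_1,\dots$ defined for $v$ that is at most $t$. This sequence lies in $S_t$ and changes at most $R_k^i(v)$ times. The definition of a jump gives

$$\langle\hat g_t,p_{u_t(v)}-p_v\rangle\le1+n\delta .$$

Moreover, $\langle g_t-\hat g_t,z_t-y^*\rangle\le2n\delta$. The choice of $q_t$ gives $\sum_v\lambda_v''\langle\hat g_t,q_t-p_v\rangle\le0$. Combining these three facts,

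$$t\langle g_t,z_t-y^*\rangle\le t(1+3n\delta)+8\beta\sum_v\lambda_v'\big(\langle\ell_t,\pi_t\rangle-\ell_t(u_t(v))\big). \tag{7}$$

Lemma 4 and (G2) give $\sum_v\lambda_v'(R_k^i(v)+2)\le121\Lambda^2m^5$. The mass of $\lambda'$ is at least $1/2$. Put $d_t=\|\pi_t-\pi_t'\|_1$. Summing (7) and applying Lemma 3 yields

$$\sum_tt\langle g_t,z_t-y^*\rangle\le\tfrac{s(s+1)}2(1+3n\delta)+968\beta\Lambda^3m^5-2\beta\sum_td_t^2. \tag{8}$$

Also $\|z_t-z_{t-1}\|_\infty\le d_t+2/s+1/m\le d_t+2/m$, so

$$\beta\sum_t\|z_t-z_{t-1}\|_\infty^2\le2\beta\sum_td_t^2+8\beta s/m^2. \tag{9}$$

Insert (8) and (9) into Lemma 2. The terms in $d_t$ cancel. With $\beta=m^9$ and $s=\Lambda^2m^7$, we obtain

$$\phi(x_s)-\phi(y^*)\le1+3n\delta+\frac{1936}\Lambda+\frac{16}{\Lambda^2}\le2. \qquad\square$$

*Proof of Theorem 2.* We always have $\sum_kX_k^i(v)\le n$. Lemma 7 therefore gives

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_kX_k^i(v)\Big]\le2J+n2^{-J}\le3J .$$

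By Markov's inequality and Lemma 5, with probability at least $9/10-52/L\ge2/3$,

$$\sum_{i,k}\sum_v\lambda_vX_k^i(v)\le30MJ .$$

On this event, at most a quarter of the $MK$ pairs violate (G2). In each phase at most one worker leads on each node, so at most $m=M/4$ workers violate (G1). At least half of all pairs are therefore good, and some worker $i$ has at least $K/2$ good phases.

Let $e_k$ be the positive part of $f_i(y)-f_i(y^*)-2$ at this worker's anchor after $k$ phases. Then $e_0\le3L$. Comparing rounded values loses at most $2\delta$, so $e_k\le e_{k-1}+2\delta$ in every phase. In a good phase, Lemma 8 improves this to $e_k\le(1-\gamma)e_{k-1}+2\delta$. Hence

$$e_K\le3Le^{-\Lambda/2}+2K\delta\le1 .$$

By Lemma 1, this worker's final anchor has error at most $9$. The returned anchor is at least as good. □

## 7 The deterministic lower bound

**Theorem 3.** *Let $n\ge2$. Let $\mathcal Y$ be the polytope of the complete tree of depth $n$ in which each internal node has $9^n+1$ children. For every deterministic algorithm making at most $n-1$ queries, there is a function satisfying (A1)–(A3) with $L=1$ on which its error is at least $1/(270\,n\ln(n+1))$.*

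*Proof.* By padding, assume that the algorithm makes exactly $n-1$ queries $x_1,\dots,x_{n-1}$. Call its output $x_n$. We build a path $v_0,v_1,\dots,v_n$ from the root as these points arrive.

*Choosing the path.* Suppose $x_t$ has arrived. Associate with each child $u$ of $v_{t-1}$ the vector $b_u=(x_1(u),\dots,x_t(u))$. Let $P=\operatorname{conv}\{\pm b_u\}$.

The $9^n+1$ sets $b_u+\frac18P$ lie in $\frac98P$. Comparing volumes in the span of $P$ shows that two of them intersect. This is also true if $P=\{0\}$. Thus there are distinct children $v_t,v_t'$ and a vector $\alpha$, supported on the children, such that

$$b_{v_t}-b_{v_t'}=\sum_u\alpha(u)b_u,\qquad\|\alpha\|_1\le\tfrac14 .$$

Put $c_t=\frac49(\mathbf e_{v_t}-\mathbf e_{v_t'}-\alpha)$, where $\mathbf e_u$ denotes a coordinate vector. However the path continues,

$$\|c_t\|_1\le1,\qquad\langle c_t,x_j\rangle=0\ \ (j\le t),\qquad\langle c_t,p_{v_n}\rangle\ge\tfrac13. \tag{10}$$

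*The function.* Let $\rho=1/(6n)$ and $q=1+1/\ln(n+1)$. Define $a_0(x)=0$ and $a_t(x)=\frac13-t\rho-\langle c_t,x\rangle$ for $1\le t\le n$. Set

$$F(x)=\max_\lambda\Big\{\sum_{t=0}^n\lambda_ta_t(x)-\frac\rho2\|\lambda\|_q^2\Big\}, \tag{11}$$

where $\lambda$ ranges over probability vectors.

The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex in $\ell_q$ for $1<q\le2$ [1], and $\|\cdot\|_1\le e\|\cdot\|_q$ on $\mathbb R^{n+1}$. So the maximiser in (11) is unique. As a function of $(a_t)_t$, it is $e^2\ln(n+1)/\rho$-Lipschitz from $\ell_\infty$ to $\ell_1$. Since $\nabla F=-\sum_{t\ge1}\lambda_tc_t$, the function $F$ is convex and $45n\ln(n+1)$-smooth.

On the simplex, the partial derivatives of $\frac12\|\lambda\|_q^2$ lie in $[0,1]$ and are positive at positive coordinates. The optimality conditions therefore give

$$\lambda_t>0\ \Longrightarrow\ a_t(x)>\max_ja_j(x)-\rho. \tag{12}$$

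*Consistency.* We answer the query $x_j$ using (11) with $\lambda$ restricted to the indices $1,\dots,j$. By (10), $a_j(x_j)=\frac13-j\rho\ge\frac16$. Both $a_0(x_j)$ and all $a_t(x_j)$ with $t>j$ are smaller by at least $\rho$. By (12), the answers agree with the final function $F$.

*The error.* At $p_{v_n}$, all $a_t$ with $t\ge1$ are at most $-\rho$. By (12), $\lambda_0=1$ there. Hence $\nabla F(p_{v_n})=0$, and $p_{v_n}\in\mathcal Y$ is a global minimiser with value $-\rho/2$. On the other hand, $F(x_n)\ge\frac16-\rho/2$. Dividing $F$ by $45n\ln(n+1)$ completes the proof. □

*Proof of Theorem 1.* Let $n$ be the largest integer with $270n\ln(n+1)<1/\epsilon$, and use the polytope of Theorem 3. Then $n=\Theta(\epsilon^{-1}/\log(1/\epsilon))$ and $\log d=O(n^2)$. This proves part 1. For part 2, apply Theorem 2 to $9f/\epsilon$ with $L=9/\epsilon\ge n$, and use $L^{52/53}\log^3L=O(L^{53/54})$. □

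### 7.1 Consequence for the dual minimax problem

Let $G(x,y)$ be defined on $\mathbb R^{d'}\times\mathbb R^d$, with the Euclidean norm for $x$ and the $\ell_\infty$ norm for $y$. Assume that each partial gradient is $1$-Lipschitz, in its dual norm, with respect to $\|x-x'\|_2+\|y-y'\|_\infty$. Assume also that $G$ is concave in $y$ and $\sigma$-strongly convex in $x$, for a fixed $\sigma\in(0,1]$.

**Corollary 1.** *Let $\epsilon$ and $\mathcal Y$ be as in Theorem 1. Consider the functions $G$ above for which $h(y)=\min_xG(x,y)$ has a global maximiser in $\mathcal Y$. Allow both first-order queries to $G$ and exact minimisations over $x$. Finding $\hat y$ with $\max h-h(\hat y)\le\epsilon$ requires $\Omega(\epsilon^{-1}/\log(1/\epsilon))$ calls deterministically. A randomised method succeeds with probability at least $2/3$ using $O((\sigma\epsilon)^{-53/54})$ calls.*

*Proof.* By [17, Lemma 1], $h$ is concave and $(1+1/\sigma)$-smooth. One minimisation and one first-order query give $h$ and $\nabla h$. Apply Theorem 2 to $-9h/\epsilon$. For the lower bound, take $G(x,y)=\frac12\|x\|_2^2-f(y)$. Each call can then be simulated with at most one query to $f$. □

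## 8 Problems that remain

1. We do not claim that the exponent $53/54$ is sharp. The proof also requires $\epsilon$ to be extremely small.
2. The polytope depends on $\epsilon$ and has exponentially large dimension. We do not obtain a smooth separation in polynomial dimension or on the unit ball of the norm.
3. The algorithm uses (A3′) and queries slightly outside $\mathcal Y$. Both are harmless for unconstrained minimisation under (A3), but they are restrictions for general constrained problems.
4. Corollary 1 controls the dual error. It does not bound the primal–dual gap.

## 9 Conclusion

On suitable high-dimensional polytopes with the $\ell_\infty$ norm, smooth convex minimisation has polynomially smaller randomised than deterministic oracle complexity. No choice of Bregman divergence makes Nesterov's method optimal there. A resisting-oracle lower bound, even one matched by Frank–Wolfe up to a logarithm, therefore does not rule out a faster randomised method in a general normed space.
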